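# A Short Proof of the Mode-Uniqueness Theorem for Quasi-static Sliding with Ellipsoidal Limit Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-static sliding of a flat object under a friction patch is revisited, with both contacts described by ellipsoidal limit surfaces centered at the origin. Ghazaei Ardakani, Bimbo, and Prattichizzo proved that exactly one of three modes (sticking, pivoting, or slipping) is active, and that the pivoting solution is unique. Their hypotheses are that the patch moves and that no generalized eigenvalue of the two limit surfaces equals one. We obtain both statements from the sign of a single derivative, with no case analysis of the eigenvalues. The proof needs only a weaker hypothesis, which is also necessary for the mode to be unique.

## 1 Introduction

A book on a table can be moved by pressing a soft finger on its cover. The book may follow the finger, stay in place while the finger slides over it, or slide against both the finger and the table. A model used for planning should select exactly one of these outcomes for a given motion of the finger.

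The friction wrenches that a planar contact can sustain are bounded by its limit surface (Goyal et al., 1991), which is often approximated by an ellipsoid (Howe and Cutkosky, 1996). Using one ellipsoid for each contact, Ghazaei Ardakani et al. (2019) built a hybrid dynamical system for the object. Their model rests on a well-posedness result, stated as Theorems 4 and 5 of that article. For a nonzero patch twist and under a full-rank condition, the pivoting equation has at most one positive root, and exactly one mode is active. Their proof treats uniqueness of the root, existence of a mode, and three pairwise exclusions of modes separately. It also distinguishes cases according to the eigenvalues.

Sliding with a top contact has since been studied for planning. Yi and Fazeli (2023) find the twists for which a centered patch sticks to the object. Özcan et al. (2026) determine the motions that a sticking, torque-free contact can produce. We are not aware of a simpler proof of the well-posedness result in this later work.

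The tools used below are known in other fields. Interpolation between two quadratic forms over the unit interval underlies the ellipsoid overlap test of Perram and Wertheim (1985). Our scalar function is an instance of the secular function of a generalized trust region problem, whose monotonicity is standard (Moré, 1993). We verify that monotonicity directly, so no result of either paper is assumed.

The contribution of this article is to observe that all three mode criteria are sign conditions on this one decreasing function. Theorems 4 and 5 of Ghazaei Ardakani et al. (2019) then follow together.

## 2 Modelling

We use the model of Ghazaei Ardakani et al. (2019), which makes the following assumptions:

- A rigid, flat object lies on a plane, and a patch presses on its top without rolling.
- Both contacts obey Coulomb friction, with ellipsoidal limit surfaces centered at the origin.
- Inertial forces are neglected.

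The configuration and the patch twist are fixed throughout, so every statement concerns one instant of the motion.

### 2.1 Summary of nomenclature

| Symbol | Meaning |
|---|---|
| $\boldsymbol\nu_o,\ \boldsymbol\nu_h$ | twists of the object and the patch, each in its own frame |
| $\mathbf w_o,\ \mathbf w_h$ | friction wrenches at the lower and upper contacts |
| $\mathbf A,\ \mathbf B$ | symmetric positive definite matrices of the lower and upper limit surfaces |
| $\mathbf G$ | invertible matrix taking twists from the object frame to the patch frame |
| $\hat{\mathbf A}=\mathbf G\mathbf A\mathbf G^T$ | matrix of the lower limit surface in the patch frame |

Vectors lie in $\mathbb R^n$. Planar sliding has $n=3$, but the value of $n$ plays no role.

### 2.2 Force and velocity relations

Balance of forces gives $\mathbf w_o=\mathbf G^T\mathbf w_h$. The friction laws at the two contacts are

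$$
\begin{aligned}
\boldsymbol\nu_o&=-k_1\mathbf A\mathbf w_o, &\qquad \mathbf w_o^T\mathbf A\mathbf w_o&\le 1,\ \text{with equality if } k_1>0,\\
\boldsymbol\nu_h-\mathbf G\boldsymbol\nu_o&=-k_2\mathbf B\mathbf w_h, & \mathbf w_h^T\mathbf B\mathbf w_h&\le 1,\ \text{with equality if } k_2>0,
\end{aligned}
\tag{1}
$$

where $k_1,k_2\ge0$. The twist $\boldsymbol\nu_h$ is given, and $\boldsymbol\nu_o$, $\mathbf w_h$, $k_1$, $k_2$ are unknown.

Let $\mathbf Q$ be an orthogonal matrix that diagonalizes $\hat{\mathbf A}^{-1/2}\mathbf B\hat{\mathbf A}^{-1/2}$, and put $\boldsymbol\Phi=\hat{\mathbf A}^{-1/2}\mathbf Q$. Then

$$
\boldsymbol\Phi^T\hat{\mathbf A}\boldsymbol\Phi=\mathbf I,\qquad
\boldsymbol\Phi^T\mathbf B\boldsymbol\Phi=\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_i>0.
\tag{2}
$$

We write

$$
\mathbf C=\boldsymbol\Lambda-\mathbf I,\qquad c_i=\lambda_i-1,\qquad \mathbf u=\boldsymbol\Phi^T\boldsymbol\nu_h .
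$$

The vector $\mathbf u$ is called $\tilde{\boldsymbol\nu}_h$ in the original article. Since $\boldsymbol\Phi$ is invertible, $\mathbf u=\mathbf 0$ only if $\boldsymbol\nu_h=\mathbf 0$.

### 2.3 Regions of validity

For $\boldsymbol\nu_h\ne\mathbf 0$, a solution is *sticking* if $k_2=0$, *slipping* if $k_1=0$, and *pivoting* if both are positive. In the last case, set $\alpha=k_2/k_1$. A mode is *active* when its criterion holds:

$$
\text{sticking:}\qquad \mathbf u^T\mathbf C\mathbf u\le0, \tag{3a}
$$

$$
\text{pivoting:}\qquad \mathbf u^T\mathbf C(\mathbf I+\alpha\boldsymbol\Lambda)^{-2}\mathbf u=0\quad\text{for some }\alpha>0, \tag{3b}
$$

$$
\text{slipping:}\qquad \mathbf u^T\mathbf C\boldsymbol\Lambda^{-2}\mathbf u\ge0. \tag{3c}
$$

These are conditions (39), (30), and (43) of Ghazaei Ardakani et al. (2019), and their two theorems are statements about these criteria. For completeness, Appendix A derives the criteria from (1).

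## 3 Properties of the solution

We first prove the well-posedness theorem, and then record its consequence for twists and wrenches.

**Theorem 1.** *Assume $\mathbf C\mathbf u\neq\mathbf 0$, which holds in particular if $\mathbf C$ has full rank and $\boldsymbol\nu_h\ne\mathbf 0$. Then exactly one of (3a), (3b), and (3c) holds, and at most one $\alpha>0$ solves the equation in (3b).*

*Proof.* For $0\le t\le1$ we have $1+tc_i=(1-t)+t\lambda_i>0$, so we may define

$$
h(t)=\sum_i\frac{c_iu_i^2}{(1+tc_i)^2}.
\tag{4}
$$

Since some $c_iu_i$ is nonzero,

$$
h'(t)=-2\sum_i\frac{(c_iu_i)^2}{(1+tc_i)^3}<0 .
\tag{5}
$$

Criterion (3a) says $h(0)\le0$, and (3c) says $h(1)\ge0$. The substitution $t=\alpha/(1+\alpha)$ maps $(0,\infty)$ bijectively onto $(0,1)$. It gives $1+tc_i=(1+\alpha\lambda_i)/(1+\alpha)$, and hence

$$
h(t)=(1+\alpha)^2\,\mathbf u^T\mathbf C(\mathbf I+\alpha\boldsymbol\Lambda)^{-2}\mathbf u .
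\tag{6}
$$

So the solutions of (3b) correspond to the zeros of $h$ in $(0,1)$.

By (5), $h(0)>h(1)$, so (3a) and (3c) cannot both hold. Being continuous and strictly decreasing, $h$ has at most one zero in $(0,1)$. It has one exactly when $h(0)>0>h(1)$, that is, exactly when (3a) and (3c) both fail. ∎

The hypothesis cannot be weakened: if $\mathbf C\mathbf u=\mathbf 0$, all three expressions in (3) vanish and all three criteria hold. Ghazaei Ardakani et al. (2019) remark that a singular $\mathbf C$ leaves the object twist undetermined for some inputs. The corollary below identifies these inputs and lists their solutions.

**Corollary 1.** *Let $\boldsymbol\nu_h\neq\mathbf 0$.*

*(i) If $\mathbf C\mathbf u\ne\mathbf 0$, then (1) has exactly one solution. Its object twist is*

$$
\boldsymbol\nu_o=(1-t)\,\mathbf A\mathbf G^T\big((1-t)\hat{\mathbf A}+t\mathbf B\big)^{-1}\boldsymbol\nu_h,
\tag{7}
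$$

*where $t=0$ in sticking mode, $t=1$ in slipping mode, and $t$ is the zero of $h$ in $(0,1)$ in pivoting mode.*

*(ii) If $\mathbf C\mathbf u=\mathbf 0$, the object twists that solve (1) are exactly $s\,\mathbf G^{-1}\boldsymbol\nu_h$ with $0\le s\le1$. All these solutions have the same wrench $\mathbf w_h$.*

The proof is given in Appendix A.

## 4 Discussion

The original proof studies the left-hand side $g(\alpha)$ of (3b). In pivoting mode this function is never monotone: it starts positive, becomes negative, and tends to zero. To compare two supposed roots, Appendix B of Ghazaei Ardakani et al. (2019) multiplies $g$ by $(1+\alpha\lambda_1)^2$, eliminates one term, and examines the remaining ratios. The signs in that argument depend on the eigenvalues. It is written out for $\lambda_1>1>\lambda_2>\lambda_3$, with the other cases left as analogous. Their Appendix C proves existence by the intermediate value theorem. It then calls for a similar elimination for each of the three pairs of modes, and writes out one of them.

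Our proof keeps their use of the intermediate value theorem and their idea of rescaling $g$. The difference is the factor $(1+\alpha)^2$ in (6), which singles out no eigenvalue. With this factor, each $c_i$ appears squared in the numerators of (5), so its sign is irrelevant. Sticking and slipping also become the endpoints of the interval on which pivoting is decided. This removes the ordering of eigenvalues, the eliminations, the separate exclusion arguments, and the limit $\alpha\to\infty$.

The connection with Moré (1993) is as follows. Consider minimizing $\lVert\mathbf z-\mathbf u\rVert^2$ on the cone $\mathbf z^T\mathbf C\mathbf z=0$. With multiplier $t$, the Lagrangian is stationary at $\mathbf z=(\mathbf I+t\mathbf C)^{-1}\mathbf u$, and $h(t)$ is the value of the constraint at that point. In the sliding problem, the same parameter is $t=k_2/(k_1+k_2)$.

Our numbering and comparison refer to the 2019 preprint. We have not compared with the text of its journal version. In the original coordinates, (3c) reads $\boldsymbol\nu_h^T\mathbf B^{-1}(\mathbf B-\hat{\mathbf A})\mathbf B^{-1}\boldsymbol\nu_h\ge0$, whereas equation (44) of the preprint has $\hat{\mathbf A}-\mathbf B$. This misprint does not affect the theorems there, whose proofs use the form (3c).

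## 5 Conclusion

For quasi-static sliding with two ellipsoidal limit surfaces, the mode is decided by one function on $[0,1]$, which is strictly decreasing whenever $\mathbf C\mathbf u\ne\mathbf 0$. This proves the well-posedness result of Ghazaei Ardakani et al. (2019) in full. For a moving patch, the same condition is necessary and sufficient for the instantaneous object twist to be unique.

## A Proof of Corollary 1

*Proof.* The first equation of (1) gives $\boldsymbol\nu_o=-k_1\mathbf A\mathbf G^T\mathbf w_h$. The second then becomes $\boldsymbol\nu_h=-(k_1\hat{\mathbf A}+k_2\mathbf B)\mathbf w_h$. Since $\boldsymbol\nu_h\neq\mathbf 0$, the sum $k=k_1+k_2$ is positive. Write $k_1=(1-t)k$ and $k_2=tk$ with $t\in[0,1]$. By (2), the two equations are equivalent to (7) together with

$$
\mathbf w_h=-\frac1k\boldsymbol\Phi\mathbf z,\qquad \mathbf z=(\mathbf I+t\mathbf C)^{-1}\mathbf u\neq\mathbf 0 .
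\tag{8}
$$

It remains to impose the limit surface conditions. The two quadratic forms in (1) equal $\mathbf z^T\mathbf z/k^2$ and $\mathbf z^T\boldsymbol\Lambda\mathbf z/k^2$. Both must be at most one, and at least one must equal one, so

$$
k^2=\max\{\mathbf z^T\mathbf z,\ \mathbf z^T\boldsymbol\Lambda\mathbf z\}.
\tag{9}
$$

With this $k$, both inequalities in (1) hold. Since $\mathbf z^T\boldsymbol\Lambda\mathbf z-\mathbf z^T\mathbf z=h(t)$, the first is an equality exactly when $h(t)\le0$, and the second exactly when $h(t)\ge0$. The first equality is required if $t<1$, and the second if $t>0$.

Through (7)–(9), the solutions of (1) therefore correspond bijectively to the values of $t$ for which

$$
t=0 \text{ and } h(0)\le0,\qquad\text{or}\qquad 0<t<1 \text{ and } h(t)=0,\qquad\text{or}\qquad t=1 \text{ and } h(1)\ge0 .
$$

By (4) and (6), these alternatives are the criteria (3a), (3b), and (3c).

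If $\mathbf C\mathbf u\ne\mathbf 0$, Theorem 1 gives exactly one such $t$, which proves (i).

If $\mathbf C\mathbf u=\mathbf 0$, then $h$ vanishes identically and every $t\in[0,1]$ qualifies. In this case $\mathbf z=\mathbf u$ and $k=\lVert\mathbf u\rVert$, so $\mathbf w_h$ does not depend on $t$. Since $\boldsymbol\Phi\boldsymbol\Phi^T=\hat{\mathbf A}^{-1}$, we obtain

$$
\mathbf G\boldsymbol\nu_o=-k_1\hat{\mathbf A}\mathbf w_h=(1-t)\hat{\mathbf A}\boldsymbol\Phi\boldsymbol\Phi^T\boldsymbol\nu_h=(1-t)\boldsymbol\nu_h ,
$$

which proves (ii) with $s=1-t$. ∎
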